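# Randomized SVD with Dynamic Shifts: Sharp Error Bounds and an Optimal Shift Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dashSVD algorithm of Feng, Yu, Xie and Tang speeds up the randomized SVD by shifting each power iteration by an amount learned from earlier iterations. Its known error bound depends on the random shifts and never falls below $2\sqrt2$ times the optimal error. We replace it with an a priori bound that converges to the optimal error and has the exact worst-case convergence factor. We then change only the rule that picks the shifts. The convergence exponent becomes the Green's function of a small neighborhood of the unwanted spectrum, up to an arbitrarily small loss. The new rule needs no spectral information, no extra pass over the matrix and no stored Krylov basis. A lower bound shows that, for every prescribed shape of the unwanted spectrum, even block Krylov iteration has no better worst-case exponent.

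## 1 Introduction

Principal component analysis and low-rank compression both require a few leading singular triplets of a large matrix $A$. The randomized SVD with power iteration suits this task because it keeps one block of $l$ vectors, where $l$ slightly exceeds the target rank $k$. It converges slowly when the singular values decay slowly. Block Krylov iteration needs fewer passes over $A$, but its basis grows with every pass.

Feng, Yu, Xie and Tang [10] keep the single block and multiply it by $AA^T-\alpha I$, raising the shift $\alpha$ as the iteration proceeds. Their main theorem bounds the error in terms of the shifts that happen to occur. It leaves open how fast these shifts become useful, how much they save, and how much any dynamic shifts could save. We answer these three questions.

- **A sharp bound for the unchanged algorithm (Theorem 1).** The dynamic shifts achieve the bound of the ideal shift $\sigma_l^2/2$ with a delay of $O(\log^2(lp))$ out of $p$ iterations. The delay is independent of the matrix and its size. The bound also covers the final rank-$k$ output.
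- **An optimal shift rule (Theorem 2).** A different rule learns where the unwanted spectrum lies, including its interior gaps. It attains the Chebyshev exponent on every matrix, up to an arbitrarily small loss. When the spectrum has gaps, it can exceed that exponent by an arbitrarily large factor.
- **Matching lower bounds (Theorem 3 and Corollary 1).** Suppose the unwanted squared singular values, divided by $\sigma_{k+1}^2$, lie in a set $F$ with Green's function $g_F$. To reach squared error $(1+\epsilon)\sigma_{k+1}^2$ in the worst case, dashSVD needs asymptotically $\frac{\ln n}{2\ln(1+2\epsilon)}$ iterations. The new rule needs $\frac{\ln n}{2g_F(1+\epsilon)}$, and block Krylov iteration needs no fewer.

All results assume exact arithmetic. The constants in the new rule are very large, so it establishes what shifts can achieve and is not offered as a practical code.

Section 2 sets up the iteration and the basic estimates. Section 3 states the two upper bounds, and Section 4 proves that their exponents are optimal. The upper bounds are proved in the appendices.

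### 1.1 Related Work

The randomized power iteration is analyzed in [11, 12, 16]. The proof in [10] adapts that of [16]. Che et al. [5] extend dynamic shifts to Tucker decompositions, with bounds that again contain the realized shifts.

Musco and Musco [14] proved that block Krylov iteration needs $O(\epsilon^{-1/2}\log n)$ iterations. Lower bounds on matrix-vector products appear in [2, 19]. Running the Lanczos recurrence twice avoids storing the basis, but doubles the number of passes.

Constant and Chebyshev shifts for a known spectral interval are classical [13]. Rutishauser [17] estimates the interval from Ritz values, and Calvetti, Reichel and Sorensen [4] use Leja points as shifts. Momentum gives a related acceleration, with a tuned [8] or estimated [1] parameter.

The role of Green's functions in matrix iterations is also classical [9], as are iterations designed for several intervals [7]. The closest work to our second result is the Akhiezer iteration of Ballew and Trogdon [3] for linear systems and matrix functions. They prove the Green's function rate for given intervals and propose procedures that adjust the intervals adaptively.

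We borrow the ideas of estimating the spectrum during the iteration and of distributing shifts by an equilibrium measure. To our knowledge, the new part is a guarantee from a random block that includes the whole cost of learning the spectrum and retains the optimal exponent.

## 2 Preliminary

### 2.1 Basics of Truncated SVD and Green's Functions

Let $A=\sum_{i=1}^n\sigma_iu_iv_i^T\in\mathbb R^{m\times n}$, with $m\ge n$ and decreasingly ordered singular values. Its rank-$j$ truncation is $A_j$, and $\|\cdot\|$ is the spectral norm. We assume $1\le k<l\le n$, $\sigma_l>0$ and $p\ge1$. For a polynomial $f$, write

$$M=AA^T,\qquad \lambda_i=\sigma_i^2,\qquad N(f)=\sum_{i\ge l}\lambda_if(\lambda_i)^2,\qquad T=N(1)=\sum_{i\ge l}\sigma_i^2 .$$

A compact set $E\subset\mathbb R$ of positive logarithmic capacity has an equilibrium measure $\mu_E$, which is an atomless probability measure on $E$. Its Green's function is

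$$g_E(\zeta)=\int\ln|\zeta-t|\,d\mu_E(t)-\ln\operatorname{cap}(E).$$

We use the following standard facts [15].

- **(G1)** $g_E\ge0$. If $E\subset E'$, then $g_{E'}\le g_E$ and $\operatorname{cap}(E)\le\operatorname{cap}(E')$. If compact sets decrease to $E$, their Green's functions converge to $g_E$ off $E$.
- **(G2)** For $I=[a,b]$, $\operatorname{cap}(I)=|I|/4$ and $\cosh g_I(\zeta)=(|\zeta-a|+|\zeta-b|)/|I|$. In particular, $g_I(\zeta)\le2\sqrt{\operatorname{dist}(\zeta,I)/|I|}$.
- **(G3)** A polynomial $f$ of degree at most $r$ satisfies $|f(\zeta)|\le e^{rg_E(\zeta)}\max_E|f|$ (Bernstein–Walsh).

### 2.2 Randomized SVD with Shifted Power Iteration

> **Algorithm 1.** Randomized SVD with shifts
>
> 1. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times l}$ and set $Q_0=\operatorname{orth}(A\Omega)$.
> 2. For $c=1,\dots,p$, choose $\alpha_c$ and set $Q_c=\operatorname{orth}((M-\alpha_cI)Q_{c-1})$.
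> 3. With $Q=Q_p$, return $\hat A=Q(Q^TA)_k$.

All our shifts lie in $[0,\lambda_l)$. Put $\pi_c(x)=\prod_{t\le c}(x-\alpha_t)$. Then $\pi_c(M)A\Omega$ has rank $l$ almost surely, and $Q_c$ is a basis of its range. The smallest Ritz value $\theta_c=\lambda_{\min}(Q_c^TMQ_c)$ lies in $(0,\lambda_l]$.

The dashSVD rule [10, Algorithm 2] is

$$\alpha_1=0,\qquad \alpha_{c+1}=\max\Big\{\alpha_c,\ \tfrac12\big[\alpha_c+\sigma_l((M-\alpha_cI)Q_{c-1})\big]\Big\}.\tag{1}$$

If $\alpha_c\le\lambda_l/2$, the singular value in (1) lies between $\theta_{c-1}-\alpha_c$ and $\sigma_l(M-\alpha_cI)=\lambda_l-\alpha_c$. By induction,

$$0\le\alpha_c\le\alpha_{c+1}\le\lambda_l/2,\qquad 2\alpha_{c+1}\ge\theta_{c-1}.\tag{2}$$

For $j<k$ and $l\le n-k$, Theorem 1 of [10] states that

$$\|A-QQ^TA\|^2\le4\Big(1+2l^2\beta^2\gamma^2\frac{\pi_p(\lambda_{j+1})^2}{\pi_p(\lambda_j)^2}\Big)\sigma_{j+1}^2+4\Big(1+2l(n-k)\beta^2\gamma^2\frac{\pi_p(\lambda_{k+1})^2}{\pi_p(\lambda_j)^2}\Big)\sigma_{k+1}^2,\tag{3}$$

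with a probability determined by parameters $\beta,\gamma>1$.

Since the shifts depend on $\Omega$, we need estimates that hold for all polynomials at once. The vectors $\omega_i=\Omega^Tv_i$ are independent standard Gaussians in $\mathbb R^l$. Let $z$ be a unit vector orthogonal to $\omega_1,\dots,\omega_{l-1}$ and depending only on them. Fix a failure probability $\phi\in(0,1)$ and put

$$\kappa=64(l+p)^2/\phi^2 .$$

**Lemma 1.** *With probability at least $1-\phi$, both of the following hold.*

*(a) For all $a_1\ge\dots\ge a_n\ge0$ and all unit vectors $x$,*

$$\sum_{i\ge1}a_i(\omega_i^Tx)^2\ge\kappa^{-1}\sum_{i\ge l}a_i,\qquad \sum_{i\ge l}a_i\|\omega_i\|^2\le\kappa\sum_{i\ge l}a_i .$$

*(b) For all real polynomials $f$ of degree at most $p$,*

$$\kappa^{-1}N(f)\le\sum_{i\ge l}\lambda_if(\lambda_i)^2(\omega_i^Tz)^2\le\sum_{i\ge l}\lambda_if(\lambda_i)^2\|\omega_i\|^2\le\kappa N(f).$$

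*Proof.* We use two known facts. An $l\times l$ standard Gaussian matrix has $\sigma_{\min}\le t$ with probability at most $2.35\sqrt l\,t$ [18, Theorem 3.3]. For i.i.d. nonnegative $X_i$, the probability that some average $(X_1+\dots+X_r)/r$ reaches $t$ is at most $\mathbb EX_1/t$. The latter is Doob's inequality for the reverse martingale of averages.

For (a), linearity reduces the claim to the indicator sequences of $\{1,\dots,r\}$ with $r\ge l$. Group the $\omega_i$ into consecutive $l\times l$ blocks. Except with probability $7l/\sqrt\kappa$, at least half the blocks in every initial segment have $\sigma_{\min}^2\ge2l/\kappa$. The first sum is then at least $\lfloor r/l\rfloor l/\kappa\ge(r-l+1)/\kappa$. By Doob's inequality, the second claim fails with probability at most $l/\kappa$.

For (b), the vectors $(\sigma_if(\lambda_i))_{i\ge l}$ form a fixed subspace of dimension at most $p+1$. Let $\tau_i$ be the diagonal entries of its orthogonal projector. Then $\sum\tau_i\le p+1$ and $\lambda_if(\lambda_i)^2\le\tau_iN(f)$. The upper bound holds if $\sum\tau_i\|\omega_i\|^2\le\kappa$, which fails with probability at most $(p+1)l/\kappa$.

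For $i\ge l$, the variable $\omega_i^Tz$ is standard normal. By Markov's inequality, the indices with $(\omega_i^Tz)^2<2/\kappa$ have $\sum\tau_i\le1/2$, except with probability $3(p+1)/\sqrt\kappa$. The other indices then carry at least half of $N(f)$, which gives the lower bound. The four failure probabilities sum to at most $7\phi/8+\phi^2/64<\phi$. ∎

All upper bounds below are deterministic consequences of this event, which we assume in their proofs. The next proposition combines the usual range-finder argument [12] with Gu's passage from the Frobenius norm to the spectral norm [11].

**Proposition 1.** *For every $1\le j\le k$,*

$$\|A-QQ^TA\|^2\le\|A-\hat A\|^2\le\sigma_{j+1}^2+\kappa^2\frac{N(\pi_p)}{\pi_p(\lambda_j)^2}.\tag{4}$$

*Proof.* Let $W$ have rows $\omega_1^T,\dots,\omega_l^T$. Lemma 1(a) gives $\|W^{-1}\|^2\le\kappa$. For $r\le j$, the $r$-th column of $\pi_p(M)A\Omega W^{-1}$ is

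$$\sigma_r\pi_p(\lambda_r)u_r+\sum_{i>l}\sigma_i\pi_p(\lambda_i)(\omega_i^TW^{-1})_r\,u_i .$$

This column lies in the range of $Q$, and $\pi_p(\lambda_r)\ge\pi_p(\lambda_j)>0$. Hence Lemma 1(b) gives

$$\eta:=\|(I-QQ^T)A_j\|_F^2\le\kappa^2N(\pi_p)/\pi_p(\lambda_j)^2 .$$

The matrix $B=Q(Q^TA)_j$ is a best Frobenius approximation of $A$ of rank at most $j$ with columns in the range of $Q$. Therefore

$$\|A-B\|_F^2\le\|A-QQ^TA_j\|_F^2=\sum_{i>j}\sigma_i^2+\eta.$$

Weyl's inequality gives $\sigma_i(A-B)\ge\sigma_{i+j}$. Using it for $i\ge2$ leaves $\|A-B\|^2\le\sigma_{j+1}^2+\eta$. Finally, $B$, $\hat A$ and $QQ^TA$ are orthogonal projections of $A$ onto increasing subspaces. ∎

## 3 Error Bounds with Dynamic Shifts

We first analyze rule (1), and then design a rule with the optimal exponent.

### 3.1 The Shifts of dashSVD

The shifts can stay far below $\lambda_l/2$ for a number of iterations that grows with $n$. We therefore do not wait for them to converge. We show that while the Ritz value is small, $N(\pi_c)$ is controlled by the small eigenvalues, which a small shift already damps well.

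**Proposition 2.** *Suppose $\max\{\theta_c,\alpha_1,\dots,\alpha_c\}\le\beta\le\lambda_l$. Then*

$$\sum_{i\ge l}(\lambda_i-\beta)_+\,\lambda_i\pi_c(\lambda_i)^2\le\kappa\beta\sum_{\lambda_i<\beta}\lambda_i\pi_c(\lambda_i)^2\|\omega_i\|^2 .\tag{5}$$

*Consequently, for $0\le r\le c$ and $h>0$,*

$$N(\pi_c)\le\Big(1+\frac{\kappa^2}{h}\Big)N(\pi_r)\max_{0\le x\le(1+h)\beta}\ \prod_{t=r+1}^c(x-\alpha_t)^2 .\tag{6}$$

*Proof.* Choose a unit $x$ such that $\pi_c(M)A\Omega x$ is a Ritz vector for $\theta_c$. Then

$$\sum_i(\lambda_i-\beta)\lambda_i\pi_c(\lambda_i)^2(\omega_i^Tx)^2\le0.$$

The sequence $(\lambda_i-\beta)_+\lambda_i\pi_c(\lambda_i)^2$ is nonincreasing, since no zero of $\pi_c$ exceeds $\beta$. Applying Lemma 1(a) to the positive terms proves (5).

Let $B$ be $N(\pi_r)$ times the maximum in (6). The terms of $N(\pi_c)$ with $\lambda_i\le(1+h)\beta$ sum to at most $B$. By Lemma 1(b) for $\pi_r$, the right side of (5) is at most $\kappa^2\beta B$. The remaining terms therefore sum to at most $\kappa^2B/h$. ∎

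**Theorem 1.** *Run Algorithm 1 with the dashSVD rule (1), and put $p_0=2\log_2(2p)\ln\kappa$. With probability at least $1-\phi$, for all $1\le j\le k$,*

$$\|A-QQ^TA\|^2\le\|A-\hat A\|^2\le\sigma_{j+1}^2+\kappa^2\Big(\frac{\sigma_l^2}{2\sigma_j^2-\sigma_l^2}\Big)^{2(p-p_0)}\sum_{i\ge l}\sigma_i^2 .\tag{7}$$

**Remark 1.** The proof is in Appendix A. Unlike (3), the bound (7) contains no random shifts, allows $j=k$, and benefits from oversampling through $\sigma_l$. If $\sigma_k>\sigma_l$, it tends to $\sigma_{k+1}^2$ for $j=k$, whereas (3) is always at least $8\sigma_{k+1}^2$. Corollary 1 covers matrices without a gap. For small $p$, (3) evaluated at the realized shifts can still be smaller, because we have not optimized $\kappa$ and $p_0$.

### 3.2 Shifts That Learn the Spectrum

To do better, the shifts should be spread over the unwanted spectrum. For a finite union $E$ of nondegenerate compact intervals and an integer $R\ge1$, define

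$$t_r=\min\{x\in E:\mu_E((-\infty,x])\ge r/R\},\qquad \psi_E(x)=\prod_{r=0}^{R-1}(x-t_r).\tag{8}$$

This polynomial is nearly as small as possible on $E$, but it may amplify eigenvalues that $E$ misses. Our rule tests for such eigenvalues, adds them to $E$, and undoes the amplification with unshifted steps.

Fix a resolution $\delta$ such that $1/\delta$ is an integer of size at least $10$, and set

$$q=\delta^{-3},\quad d=2q+1,\quad J=\delta^{-2},\quad S=\delta^{-6}\lceil\log_2(4p)\rceil,$$

$$L=\lfloor p/S\rfloor,\quad D=\lceil\delta L\rceil,\quad R=L-D.$$

For $y$ in the grid $\Gamma=\{0,\delta,2\delta,\dots,1\}$, the test polynomial is

$$f_y(x)=\big(\delta^2-(x-y)^2\big)\big(1-(x-y)^2\big)^{2q}.$$

It has degree $2d$ and is positive only where $|x-y|<\delta$. The rule maintains a lower bound $b$ for $\lambda_l$ and a set $X\subset[0,b]$ of approximate eigenvalues.

> **Algorithm 2.** Choosing the shifts in Algorithm 1
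>
> If $D\le d$, use rule (1). Otherwise set $b=0$ and $X=\emptyset$, run $S$ stages of $L$ steps, and finish with $p-SL$ zero shifts.
>
> A stage is *idle* if it is the first stage, one of the last $J$ stages, or one of the $J$ stages after an alarm. An idle stage uses $L$ zero shifts. Every other stage proceeds as follows.
>
> 1. Put $V=\{x:\operatorname{dist}(x,X)\le2\delta b\}$ and $E=V\cap[0,b]$. Let $\psi=\psi_E$, or $\psi(x)=x^R$ if $X$ is empty. Use the zeros of $\psi$ as the next $R$ shifts, and call the resulting basis $Y$.
> 2. Use $D$ zero shifts.
> 3. For each $y\in\Gamma$ with $\operatorname{dist}(yb,X)>\delta b$, test whether $Y^Tf_y(M/b)Y$ has a positive eigenvalue. If some test succeeds, add one such point $yb$ to $X$ and raise an *alarm*.
>
> After every stage, with $c$ its last step, replace $b$ by $b'=\max\{b,\theta_{c-1}\}$.

The tests need no additional product with $A$. After $r$ zero shifts we have $M^rY=Y_rZ_r$, where $Y_r$ is the current basis and $Z_r$ is the product of the $l\times l$ orthonormalization factors. Hence

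$$Y^TM^{2r}Y=Z_r^TZ_r,\qquad Y^TM^{2r+1}Y=Z_r^T(Y_r^TMY_r)Z_r .$$

The first $d$ zero shifts thus supply every test matrix. The extra storage is $O(dl^2+S)$ numbers, independent of $m$ and $n$.

**Theorem 2.** *Run Algorithm 1 with the shifts of Algorithm 2, and let*

$$K=\big\{x\in[0,\sigma_l^2]:\ |x-\sigma_i^2|\le3\delta\sigma_l^2\text{ for some }i\ge l\big\}.$$

*There is a constant $C_\delta$, depending only on $\delta$, such that with probability at least $1-\phi$, for all $1\le j\le k$,*

$$\|A-QQ^TA\|^2\le\|A-\hat A\|^2\le\sigma_{j+1}^2+\kappa^{C_\delta\ln(2p)}\,e^{-2(1-4\delta)\,p\,g_K(\sigma_j^2)}\sum_{i\ge l}\sigma_i^2 .\tag{9}$$

**Remark 2.** The proof is in Appendix B. If $\sigma_j^2=(1+\epsilon)\sigma_l^2$, then (G1) and (G2) give $g_K(\sigma_j^2)\ge\operatorname{arccosh}(1+2\epsilon)$, which is about $2\sqrt\epsilon$ for small $\epsilon$. The corresponding exponent in (7) is $\ln(1+2\epsilon)$, about $2\epsilon$. The prefactor $\kappa^{C_\delta\ln(2p)}$ is independent of the matrix, its size and the gap.

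## 4 Performance Analysis

We now show that both exponents are optimal. Let $F\subset[0,1]$ be compact, with $1\in F$ and $\operatorname{cap}(F)>0$. Let $\mathcal A(F)$ be the class of $m\times n$ matrices with $\sigma_{k+1}=1$, $\sigma_l>0$, and $\sigma_i^2\in F$ for all $i>k$. Up to scaling, $\mathcal A([0,1])$ contains every matrix of rank at least $l$.

### 4.1 Lower Bounds

Part (b) below adapts the idea of Bakshi and Narayanan [2] of giving interpolation nodes high multiplicity.

**Theorem 3.** *Let $\lambda>1$ and suppose $r=\lfloor(n-l)/(p+2)\rfloor\ge16l$. For each statement below there is an $A\in\mathcal A(F)$ for which it holds with probability at least $1-\phi-(p+2)e^{-r/32}$.*

*(a) For all shifts in $[0,\lambda_l/2]$, including those of rule (1),*

$$\|A-QQ^TA\|^2\ge\lambda-\frac{4l\lambda^2}{\phi r}(2\lambda-1)^{2p}.$$

*For zero shifts, $2\lambda-1$ can be replaced by $\lambda$.*

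*(b) For every $Q$ with orthonormal columns in the range of $[A\Omega,MA\Omega,\dots,M^pA\Omega]$,*

$$\|A-QQ^TA\|^2\ge\lambda-\frac{4l(p+2)}{\phi r}\,e^{2(p+1)g_F(\lambda)} .$$

*Proof.* In both cases take $\lambda_1=\lambda$. Then $\|A-QQ^TA\|^2\ge\lambda-\lambda\|Q^Tu_1\|^2$, so it suffices to bound $\lambda(u_1^Ty)^2/\|y\|^2$ for $y$ in the range of $Q$.

We have $\|\omega_1\|^2\le l/\phi$ except with probability $\phi$. An $r\times l$ Gaussian matrix has $\sigma_{\min}\ge\sqrt r-\sqrt l-t$ except with probability $e^{-t^2/2}$ [6, Theorem II.13]. In particular, $\sigma_{\min}^2\ge r/4$ except with probability $e^{-r/32}$.

For (a), let all other $\lambda_i$ equal $1$. If $y=\pi_p(M)A\Omega x$ with $\|x\|=1$, then

$$\|y\|^2\ge\pi_p(1)^2\,r/4,\qquad \lambda(u_1^Ty)^2\le\lambda^2\pi_p(\lambda)^2\,l/\phi .$$

Each ratio $(\lambda-\alpha_c)/(1-\alpha_c)$ is at most $2\lambda-1$, and equals $\lambda$ when $\alpha_c=0$.

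For (b), choose $p+2$ nodes $s_a\in F$ that maximize the modulus of the Vandermonde determinant. By maximality, their Lagrange basis polynomials are bounded by $1$ on $F$. Assign $r$ of the $\lambda_i$ to each node, and let the rest, apart from $\lambda_1$, equal $1$.

A vector $y$ in the Krylov space satisfies $u_i^Ty=\sigma_i\omega_i^Tx(\lambda_i)$ for a vector polynomial $x(t)$ of degree at most $p$. Hence $\|y\|^2\ge\frac r4\sum_as_a\|x(s_a)\|^2$. Put $f(t)=t\,\omega_1^Tx(t)$. Interpolation, Cauchy–Schwarz and $s_a^2\le s_a$ give

$$\max_Ff^2\le(p+2)\sum_af(s_a)^2\le\frac{4l(p+2)}{\phi r}\|y\|^2 .$$

Since $\lambda(u_1^Ty)^2=f(\lambda)^2$, (G3) finishes the proof. ∎

### 4.2 Comparison of Iteration Counts

In the next statement, Algorithm 2 uses a resolution $\delta$ that tends to zero so slowly that $C_\delta\le\sqrt{\ln n}$ for large $n$. This choice does not depend on $F$.

**Corollary 1.** *Fix $k$, $l$, $F$, $\epsilon>0$ and $\eta\in(0,1)$, and let $n\to\infty$. Define $p^*$ by the table.*

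| Shifts | $p^*$ |
|---|---|
| Zero | $\ln n\,/\,(2\ln(1+\epsilon))$ |
| dashSVD rule (1) | $\ln n\,/\,(2\ln(1+2\epsilon))$ |
| Algorithm 2 | $\ln n\,/\,(2g_F(1+\epsilon))$ |

*For $p=\lceil(1+\eta)p^*\rceil$, the bound $\|A-\hat A\|^2\le(1+\epsilon)\sigma_{k+1}^2$ holds with probability $1-o(1)$, uniformly over $A\in\mathcal A(F)$. For $p\le(1-\eta)p^*$, it fails with probability $1-o(1)$ for some $A\in\mathcal A(F)$. The lower bound of the last row applies to every shift rule and to block Krylov iteration with block size $l$.*

*Proof.* Take $\phi=1/\ln n$. For the upper bounds, fix $\epsilon'<\epsilon$ and let $j\le k$ count the $\lambda_i$ above $1+\epsilon'$. If $j=0$, then $\|A-\hat A\|\le\sigma_1$ suffices. Otherwise $\sigma_{j+1}^2\le1+\epsilon'$ and $T\le n$. Also, $K$ lies in the $3\delta$-neighborhood of $F$ in $[0,1]$, so (G1) gives $g_K(\lambda_j)\ge g_F(1+\epsilon')-o(1)$.

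The prefactors in (4), (7) and (9) are $n^{o(1)}$, and $p_0=o(\ln n)$. For zero shifts, $N(\pi_p)\le T$. If $\epsilon'$ is close enough to $\epsilon$, the last term of each bound therefore tends to zero.

For the lower bounds, apply Theorem 3 with $\lambda$ slightly above $1+\epsilon$. Then $r=n^{1-o(1)}$, and the subtracted terms tend to zero. ∎

Thus dashSVD reduces the worst-case iteration count by the factor $\ln(1+2\epsilon)/\ln(1+\epsilon)$. This is below $2$ and tends to $2$ as $\epsilon\to0$. For unrestricted spectra, Algorithm 2 has the exponent $\operatorname{arccosh}(1+2\epsilon)$.

For two bands $F=[0,a]\cup[1-a,1]$ with $0<a<1/2$, the substitution $t=(2x-1)^2$ gives

$$g_F(1+\epsilon)=\tfrac12\operatorname{arccosh}\Big(1+\frac{2\epsilon(1+\epsilon)}{a(1-a)}\Big).$$

As $\epsilon\to0$, this exceeds the exponent of the Chebyshev filter for the exact enclosing interval by the factor $1/(2\sqrt{a(1-a)})$, which is unbounded as $a\to0$.

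## 5 Conclusions

The dynamic shifts of dashSVD attain the convergence factor of the shift $\sigma_l^2/2$ after a delay that does not depend on the matrix, and this factor is sharp. With a different rule, the same one-block iteration attains the best worst-case exponent available in the block Krylov space, for every shape of the unwanted spectrum. Achieving this with moderate constants, and in floating-point arithmetic, remains open.

## Appendix A. The Proof of Theorem 1

Scale $A$ so that $\lambda_l=1$. We first compare $N(\pi_p)$ with $4^{-p}T$, the bound given by the ideal shift $1/2$.

**Lemma 2.** *Under rule (1), $N(\pi_p)\le e^{2p_0}4^{-p}T$.*

*Proof.* By (2), $\Delta_c=1-2\alpha_c$ is nonincreasing and lies in $[0,1]$. For each $t=1,\dots,\lceil\log_2p\rceil$, the steps with $2^{-t}<\Delta_c\le2^{1-t}$ form a run of consecutive steps.

Consider a run $r+1,\dots,r'$ of length at least three. Apply (6) to steps $r+1,\dots,r'-2$ with $\beta=2\alpha_{r'}$ and $h=1/p$. This is allowed because $\beta\ge\theta_{r'-2}$ by (2). For $c$ in the run,

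$$\beta-\alpha_c=\tfrac12+\tfrac12\Delta_c-\Delta_{r'}\le\tfrac12 ,$$

so $|x-\alpha_c|\le\frac12+\frac1p$ on $[0,(1+h)\beta]$. No step increases $N$, since $|x-\alpha_c|\le1$ on $[0,1]$. A run of any length $s$ therefore multiplies $N$ by at most

$$16(1+p\kappa^2)\big(\tfrac12+\tfrac1p\big)^{2s}\le\kappa^3\big(\tfrac12+\tfrac1p\big)^{2s}.$$

A step outside these runs has $\Delta_c\le1/p$, so $|x-\alpha_c|\le\frac12+\frac1p$ on all of $[0,1]$. Altogether,

$$N(\pi_p)\le\kappa^{3\lceil\log_2p\rceil}e^4\,4^{-p}T\le\kappa^{4\log_2(2p)}4^{-p}T=e^{2p_0}4^{-p}T.\qquad∎$$

*Proof of Theorem 1.* Put $\rho=\prod_c2(1-\alpha_c)$ and $w=1/(2\lambda_j-1)\in(0,1]$. The weighted arithmetic-geometric mean inequality gives

$$2w(\lambda_j-\alpha_c)=(1-w)+w\cdot2(1-\alpha_c)\ge\big(2(1-\alpha_c)\big)^w .$$

Hence $\pi_p(\lambda_j)^2\ge4^{-p}w^{-2p}\rho^{2w}$.

Since $|x-\alpha_c|\le1-\alpha_c$ on $[0,1]$, we also have $N(\pi_p)\le\rho^24^{-p}T$. Take the geometric mean of this bound and Lemma 2, with weights $w$ and $1-w$. Using $e^{1-w}\le1/w$, we obtain

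$$\frac{N(\pi_p)}{\pi_p(\lambda_j)^2}\le w^{2p}e^{2p_0(1-w)}T\le w^{2(p-p_0)}T .$$

Proposition 1 now gives (7). ∎

## Appendix B. The Proof of Theorem 2

Again scale so that $\lambda_l=1$. Write

$$\lambda=\lambda_j,\qquad g=g_K(\lambda),\qquad \Phi_c=N(\pi_c)/\pi_c(\lambda)^2 .$$

By Proposition 1, it suffices to bound $\Phi_p$. We have $\Phi_0=T$, and a zero shift never increases $\Phi$. The letter $C$ denotes constants depending only on $\delta$, and we freely use $p^2\le\kappa$. Since $K\supset[1-3\delta,1]$, (G1) and (G2) give

$$e^g\le2\lambda/\delta.\tag{10}$$

Within a stage, $b$ and $X$ denote the values at its start, and $b'$ is the updated bound. Always $b\le b'\le1$, and $b>0$ after the first stage. As $\mu_E$ has no atoms, the zeros of $\psi_E$ lie in $[0,b)$. Call a stage

- *early* if $b'<\delta/8$;
- *steady* if $b\ge\delta/8$ and $b'-b\le\delta^3b\,(1+p^{-2}-b)$.

We will show that nearly all stages gain the full exponent and that the others do little harm. We begin with the polynomial (8).

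**Lemma 3.** *For $x\ge\max E$, we have $\psi_E(x)\ge\operatorname{cap}(E)^Re^{Rg_E(x)}$. For every real $x$ and $\zeta=x+\mathrm i\rho$ with $\rho>0$,*

$$|\psi_E(x)|\le\frac{|\zeta-t_0|}{\rho}\operatorname{cap}(E)^Re^{Rg_E(\zeta)} .$$

*Proof.* Put $t_R=\max E$. Each interval $I_r=[t_{r-1},t_r]$, $1\le r\le R$, has $\mu_E$-mass $1/R$. For $x\ge\max E$ we have $x-t\le x-t_{r-1}$ on $I_r$. Integrating logarithms proves the first claim.

For the second, let $I_a$ be an interval nearest to $x$. On $I_r$, the distance $|\zeta-t|$ is at least $|\zeta-t_r|$ if $r<a$, at least $|\zeta-t_{r-1}|$ if $r>a$, and at least $\rho$ if $r=a$. Hence

$$\operatorname{cap}(E)^Re^{Rg_E(\zeta)}\ge\rho\prod_{r=1}^{R-1}|\zeta-t_r|.$$

Finally, $|\psi_E(x)|\le|\psi_E(\zeta)|$. ∎

**Lemma 4.** *In a non-idle stage with $X\ne\emptyset$:*

*(a) $\psi(\lambda)\ge(\delta\lambda/4)^R$.*

*(b) $|\psi|\le Cp^2e^{-Rg}\psi(\lambda)$ on $E$, and $|\psi|\le\psi(\lambda)$ on $[\max E,1]$.*

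*(c) If the stage is steady and $b\in V$, then $|\psi|\le Cp^2e^{-(1-\delta)Rg}\psi(\lambda)$ on $[b,(1+p^{-2})b']$.*

*Proof.* A point enters $X$ only after a successful test, so it lies within $\delta$ of some $\lambda_i$. The point is at most $1$, so if $i<l$ it also lies within $\delta$ of $\lambda_l=1$. Thus $E\subset K$ and $g_E(\lambda)\ge g$. Moreover, $E$ is a union of intervals of length at least $2\delta b$.

(a) Lemma 3, (G1) and (G2) give $\psi(\lambda)^{1/R}\ge\delta b/2$. Also $\psi(\lambda)^{1/R}\ge\lambda-b$. The larger of these is at least $\delta\lambda/4$.

(b) Use Lemma 3 with $\rho=b/p^2$. For $x\in E$, we have $|\zeta-t_0|/\rho\le2p^2$, and $g_E(\zeta)\le C/p$ by (G1) and (G2). Dividing by the lower bound for $\psi(\lambda)$ proves the first claim. The second holds because $\psi$ increases to the right of its zeros.

(c) Here $I=[(1-2\delta)b,b]\subset E$. With the same $\rho$, steadiness gives $|\zeta-t_0|/\rho\le4p^2$ and $\operatorname{dist}(\zeta,I)\le\delta^3b(1-b)+3b/p^2$. Hence $g_E(\zeta)\le2\delta\sqrt{1-b}+C/p$. On the other hand,

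$$g_E(\lambda)\ge g_{[0,b]}(1)=2\operatorname{artanh}\sqrt{1-b}\ge2\sqrt{1-b}.$$

So $g_E(\lambda)-g_E(\zeta)\ge(1-\delta)g-C/p$, and Lemma 3 gives the claim. ∎

Next we determine what the absence of an alarm implies. In a non-idle stage, let $\pi$ be the polynomial accumulated before the stage, and put $w_i=\lambda_i\pi(\lambda_i)^2\psi(\lambda_i)^2$. Let $\nu$ be the measure on $[0,1]$ that places mass $w_i(\omega_i^Tz)^2$ at $\lambda_i$ for each $i\ge l$. Define

$$H=[0,(1+\delta/2)b]\setminus V,\qquad H^c=[0,1]\setminus H.$$

**Lemma 5.** *If a non-idle stage raises no alarm, then $b^{2d}\,\nu(H)\le C\,\nu(H^c)$.*

*Proof.* Let $f$ be the sum of the tested polynomials $f_y$. The vector $\pi(M)\psi(M)A\Omega z$ lies in the range of $Y$ and has no component along $u_1,\dots,u_{l-1}$. Since every test fails, $\int f(x/b)\,d\nu(x)\le0$.

Let $x\in H$. Some $y\in\Gamma$ has $|x/b-y|\le\delta/2$. This $y$ is tested, because $\operatorname{dist}(x,X)>2\delta b$. It contributes at least $\frac34\delta^2(1-\delta^2/4)^{2q}$ to $f(x/b)$. Each of the at most $1/\delta$ other terms is at least $-2(1-\delta^2)^{2q}$. Since $q=\delta^{-3}$ and $\delta\le1/10$,

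$$f(x/b)\ge(1-\delta^2/4)^{2q}\Big(\tfrac34\delta^2-2\delta^{-1}e^{-3/(2\delta)}\Big)>0 .$$

For every $x\in[0,1]$ we have $|x/b-y|\le1/b$, so $|f(x/b)|\le(1+1/\delta)b^{-2d}$. Splitting the integral over $H$ and $H^c$ proves the claim. ∎

**Lemma 6.** *There is a constant $C_0$, depending only on $\delta$, such that the following hold when $D>d$ and $D\ge C_0\ln\kappa$.*

*(a) An early stage multiplies $\Phi$ by at most $2\kappa^2e^{-2Rg}$.*

*(b) A stage with an alarm, together with the next $J$ stages, multiplies $\Phi$ by at most $C\kappa^2$.*

*(c) A stage without an alarm multiplies $\Phi$ by at most $C\kappa^4$.*

*(d) A steady, non-idle stage without an alarm multiplies $\Phi$ by at most $C\kappa^7e^{-2(1-\delta)Rg}$.*

*Proof.* (a) Apply (6) to the first $L-1\ge R$ steps, with $\beta=b'$ and $h=1$. For $x\in[0,2b']$ and $\alpha\in[0,b']$, (10) gives

$$\frac{|x-\alpha|}{\lambda-\alpha}\le\frac{\delta}{2\lambda}\le e^{-g}.$$

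The last step has shift zero.

(b) If $X$ is empty, all the shifts are zero. Otherwise, $E$ contains an interval of length $2\delta b$ ending at $\max E\le b$. Hence $[1-2\delta,1]\subset E\cup[\max E,1]$, and Lemma 4(b) gives $|\psi|\le Cp^2\psi(\lambda)$ there. For $0\le x\le1-2\delta$, Lemma 4(a) gives

$$|\psi(x)|\,x^{JL}\le e^{-2L/\delta}\le(\delta/4)^R\le\psi(\lambda).$$

Thus $|\psi(x)|x^{JL}\le Cp^2\psi(\lambda)$ on $[0,1]$, which proves the claim.

(c) We may assume that the stage is not idle and that $X\neq\emptyset$. Since $H^c\subset E\cup[b,1]$, Lemmas 1(b) and 4(b) give $\nu(H^c)\le C\kappa^3\psi(\lambda)^2N(\pi)$. By Lemmas 1(b) and 5,

$$N(\pi\psi x^D)\le\kappa\int x^{2d}\,d\nu\le\kappa\big((2b)^{2d}\nu(H)+\nu(H^c)\big)\le C\kappa^4\psi(\lambda)^2N(\pi).$$

(d) We distinguish two cases.

- If $b\in V$, put $a=(1+p^{-2})b'$ and $E^+=E\cup[b,a]$. In this case $[(1-2\delta)b,b]\subset E$.
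- If $b\notin V$, put $a=(1+\delta/2)b$ and $E^+=E$. In this case $V$ does not meet $[b,\infty)$, because $X\subset[0,b]$.

Steadiness gives $b'\le(1+\delta/50)b$, and $\kappa\ge p\ge S\ge4/\delta$. In both cases it follows that

$$H^c\subset E^+\cup(a,\infty),\qquad a-b'\ge b'/\kappa,\qquad [0,b')\setminus E^+\subset[0,(1-\delta/5)a].\tag{11}$$

Define

$$B=N(\pi)\max_{E^+}\psi^2,\qquad Z=\sum_{i\ge l,\ \lambda_i>a}w_i,$$

where a maximum over the empty set is zero. By Lemma 1(b), the sum of $w_i\|\omega_i\|^2$ over $i\ge l$ with $\lambda_i\in E^+$ is at most $\kappa B$. The sequence $w_i\mathbf 1_{\{\lambda_i>a\}}$ is nonincreasing, so Lemma 1(a) gives $\nu((a,\infty))\le\kappa Z$. Since $b\ge\delta/8$, Lemma 1(b), Lemma 5 and the first part of (11) yield

$$N(\pi\psi)\le\kappa\,\nu([0,1])\le C\kappa\,\nu(H^c)\le C\kappa^2(B+Z).\tag{12}$$

Now apply (5) with $\beta=b'$ at the next-to-last step of the stage, where the polynomial is $\pi\psi x^{D-1}$. The other two parts of (11) give

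$$\frac{b'}{\kappa}\,a^{2D-2}Z\le\kappa b'a^{2D-2}\Big(\kappa B+\kappa(1-\delta/5)^{2D-2}N(\pi\psi)\Big).$$

Substituting this bound on $Z$ into (12), we get

$$N(\pi\psi)\le C\kappa^5B+C\kappa^5(1-\delta/5)^{2D-2}N(\pi\psi).$$

For $C_0$ large enough, the last coefficient is at most $1/2$, so $N(\pi\psi)\le C\kappa^5B$. Finally, Lemma 4(b) and (c) give $B\le C\kappa^2e^{-2(1-\delta)Rg}\psi(\lambda)^2N(\pi)$. ∎

*Proof of Theorem 2.* First suppose $D\le d$ or $D<C_0\ln\kappa$. Then $p\le C\ln(2p)\ln\kappa$. All shifts lie in $[0,1)$, so $N(\pi_p)\le T$. By Lemma 4(a), or by (2) when rule (1) is used, $\pi_p(\lambda)\ge(\delta\lambda/4)^p$. With (10),

$$\Phi_p\le(8/\delta^2)^{2p}e^{-2pg}T\le\kappa^{C\ln(2p)}e^{-2pg}T,$$

which suffices.

Otherwise Lemma 6 applies. We count the stages covered by neither (a) nor (d). The stages that are not early form a final segment, and all but the first of them have $b\ge\delta/8$.

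Points added to $X$ while $b\ge\delta/8$ lie in $[0,1]$ and are more than $\delta^2/8$ apart. The final segment therefore contains at most $8\delta^{-2}+2$ alarms. We also allow for the first stage, the last $J$ stages, and $J$ stages following an early alarm. The number of stages in the segment that are idle or raise an alarm is then at most

$$1+2J+(J+1)(8\delta^{-2}+2)\le9\delta^{-4}.$$

To count the stages that are not steady, consider $P(b)=\ln\frac{b}{1+p^{-2}-b}$, which is increasing in $b$. A non-steady stage with $b\ge\delta/8$ raises $P$ by at least

$$\ln\big(1+\delta^3(1+p^{-2}-b)\big)+\ln(1+\delta^3b)\ge\ln(1+\delta^3)\ge\delta^3/2 .$$

The total increase of $P$ on $[\delta/8,1]$ is at most $\ln(16p^2/\delta)$. The number of non-steady stages in the final segment is thus at most

$$1+2\delta^{-3}\ln(16p^2/\delta)\le\delta^{-4}\log_2(4p).$$

Together, at most $10\delta^{-4}\log_2(4p)\le\delta S$ stages are covered by neither (a) nor (d).

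Apply Lemma 6(a) to the early stages. Apply (b) to each later alarm with its $J$ idle successors, which exist because the last $J$ stages are idle. For each remaining stage, apply (d) if possible and (c) otherwise. This gives

$$\Phi_p\le(C\kappa^7)^S\,e^{-2(1-\delta)^2SRg}\,T .$$

Since $p/S\ge D>d\ge2/\delta$, we have $R\ge(1-\delta)p/S-2\ge(1-2\delta)p/S$. Hence $(1-\delta)^2SR\ge(1-4\delta)p$. Also $S\le C\ln(2p)$, so Proposition 1 gives (9). ∎
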